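\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\epsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\begin{frontmatter}

\title{Recovering the density and the statistics of spines from mean
transport along a Poisson comb}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We model a spiny dendrite by a comb whose spines sit at Poisson points
and have independent, identically distributed shapes. Mean-field comb
equations cannot separate the number of spines from their size, and the
long-time exponent does not depend on the density at all. We prove that
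the exact disorder-averaged concentration profile determines the
density, whatever the shapes are. If the short-time uptake of the spines
is uniformly bounded by that of a neck of fixed width, the profile also
determines the law of the uptake at every Laplace frequency, and two
combs have the same profile if and only if these data agree. For
head-and-neck spines with neck resistance bounded below, this yields the
joint law of neck resistance and head volume. The results are uniqueness
theorems for exact data.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Most excitatory synapses of Purkinje and pyramidal cells sit on
dendritic spines. A molecule that travels along the dendrite and wanders
into a spine is held there for a while. Photolysis experiments show that
this makes the spreading of inert tracers subdiffusive over the observed
times, and more so when the spines are denser \cite{S06,S11}. M\'endez
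and Iomin \cite{MI} asked for an analytical relation between this
transport and the geometry of the spines, whose positions, sizes and
shapes are random. They proposed combs with fractional kinetics in the
fingers, in which the link between the exponent and the density is
phenomenological. Later work on random combs pointed the other way.
Within the continuous-time random walk approximation, Yuste, Abad and
Baumgaertner found that the density of fingers changes the diffusion
coefficient and leaves the exponent unchanged \cite{YAB}. Scaling limits
of randomly trapped walks and of comb-shaped domains were obtained
rigorously in \cite{BCCR,CINP}. In the effective equations for combs and
for tubes with dead ends \cite{MI,YAB,CINP,Dag}, the spines enter only
through one memory kernel, the product of their density and their mean
uptake. Twice as many spines, each taking up half as much, give the same
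equation. It is therefore not clear that averaged transport contains the
density of spines at all.

We show in this paper that, for a comb with Poisson distributed spines,
it contains the density and much more. The Laplace transform in time of
the mean concentration is a sum of exponentials in space. At large
Laplace frequency, the high decay rates are displaced from their free
values by the density of spines, independently of the shapes
(Theorem~\ref{T1}). Our main result, Theorem~\ref{T2}, says exactly when
two such combs have the same mean profile, provided that their spine
necks are not arbitrarily wide. This happens if and only if they have
the same density and, at each frequency, the same probability
distribution of uptake. No bound is needed on the lengths or volumes of
the spines, and the density need not be small.

At a fixed frequency our comb is the impurity model of Frisch and Lloyd
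\cite{FL,Kot} at negative energy. Computing averaged Green functions in
one dimension with a transfer operator is an established method
\cite{Nie,CK}, and the role of $SL(2,\R)$ in it is explained in
\cite{CTT}. The expansion from which we start is of this known type. Our
contribution is its inversion. The closest inverse result known to us is
due to C\^arstea \cite{Car}. He showed that the averaged Green operator
of a smooth random potential determines its mean and variance, and
determines the law within certain finite-dimensional families. For
Gaussian potentials, the principal symbol of the covariance can be
recovered from scattering data \cite{CHL}. These works read off local
singularities. Here the potential is singular, the unknown is a whole
probability distribution, and all orders of multiple scattering have to
be controlled. We know of no earlier uniqueness theorem for this
problem.

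\section{Model: Comb with randomly placed spines}

The backbone is the real line, with unit diffusivity and unit
cross-section. Spines are attached at the points $x_i$ of a Poisson
process of density $\rho\in(0,\infty)$. Let $c(x,s)$ be the Laplace
transform in time of the concentration on the backbone. An initially
empty spine at $x_i$ draws the flux $\psi_i(s)c(x_i,s)$. We call
$\psi_i$ its \emph{uptake}. The $\psi_i$ are independent copies of a
random function, independent of the positions, of the form
\begin{equation}\label{cbf}
\psi(s)=b_0s+\int_{[0,\infty)}\frac{s}{s+\omega}\,\varpi(d\omega),
\qquad b_0\ge0,\quad\varpi\ge0,\quad 0<\psi(1)<\infty .
\end{equation}
This is the form that reversible diffusion in a dead end produces
\cite{SSV}. We call the resulting object a \emph{Poisson comb}. Two
examples are
\begin{equation}\label{examples}
\psi(s)=Q\sqrt s\tanh(L\sqrt s)\qquad\text{and}\qquad
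\psi(s)=\Big(R+\frac1{Vs}\Big)^{-1}.
\end{equation}
The first is a finger of cross-section $Q$ and length $L\le\infty$. The
second is a well-mixed head of volume $V$ behind a neck of resistance
$R$. The fractional fingers of \cite{MI} have
$\psi\propto s^{1-\gamma/2}$.

For a unit mass released at the origin, $c$ is the decaying solution of
\begin{equation}\label{eq}
-c''+sc+\sum_i\psi_i(s)\,\delta(x-x_i)\,c=\delta(x).
\end{equation}
Put $g(x,s)=\E\,c(x,s)$. The \emph{mean profile} $P(x,t)$ is the
disorder average of the density of all particles at $x$, those in the
spines included. Conservation of mass gives
\begin{equation}\label{Pg}
s\tilde P(x,s)=\delta(x)+g''(x,s).
\end{equation}
Since $g$ decays in $x$, the functions $P$ and $g$ determine each other.

The mean-field approximation replaces the sum in Eq.~(\ref{eq}) by
$\rho\,\E\psi(s)$. It cannot tell $(\rho,\psi)$ from $(2\rho,\psi/2)$.
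The exact long-time exponent does not reveal the density either. Write
$\langle x^2(s)\rangle_\rho=\int x^2\tilde P\,dx=2s^{-1}\int g\,dx$.

\begin{proposition}\label{P1}
For any law of $\psi$, any $j\ge1$ and all $s>0$,
\[
j^{-2}\langle x^2(s)\rangle_\rho\le\langle x^2(s)\rangle_{j\rho}
\le\langle x^2(s)\rangle_\rho .
\]
Hence an exponent $d_w$ defined by
$\langle x^2(s)\rangle=s^{-1-2/d_w+o(1)}$ as $s\to0$ is the same at all
densities.
\end{proposition}

\begin{proof}
By the maximum principle $c$ decreases when the potential in
Eq.~(\ref{eq}) increases. Adding spines gives the upper bound. If $c$
belongs to density $j\rho$, then $jc(x/j)$ solves Eq.~(\ref{eq}) at
density $\rho$, with $s$ and $\psi_i$ replaced by the smaller numbers
$s/j^2$ and $\psi_i/j$. This gives the lower bound.
\end{proof}

\section{Inverse problem I: Density of spines}

\begin{theorem}\label{T1}
For every Poisson comb and every $s>0$,
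\begin{equation}\label{series}
g(x,s)=\sum_{n\ge0}w_n\,e^{-\Lambda_n|x|},\qquad w_n\ge0,\qquad
0\le\Lambda_n-(2n+1)\sqrt s\le\rho ,
\end{equation}
where $w_n$ and $\Lambda_n$ depend on $s$. There is a universal
$\eps_0>0$ such that, if $\rho\le\eps_0\sqrt s$, then infinitely many
$w_n$ are positive and
\begin{equation}\label{rho}
\rho=\lim_{n\to\infty}\big(\Lambda_n-(2n+1)\sqrt s\,\big).
\end{equation}
In particular, two Poisson combs with the same mean profile have the
same density.
\end{theorem}

The rest of this section is the proof. Fix $s=\kappa^2$ and measure
lengths in units of $1/\kappa$. Then Eq.~(\ref{eq}) holds with $s=1$ and
with strengths $a_i=\psi_i(\kappa^2)/\kappa$. The points $(x_i,a_i)$ are
Poisson with intensity $dx\,\nu(da)$, where $\nu$ is the law of $a_i$
multiplied by
\[
\eps=\rho/\kappa .
\]
We write $g(x)$ for the rescaled mean, so that
$g(x,s)=\kappa^{-1}g(\kappa x)$, and $\langle\mu,f\rangle=\int f\,d\mu$.

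\medskip\noindent\emph{The transfer operator.}
On functions of a variable $z$ define
\begin{gather*}
A=(z^2-1)\partial_z+z,\qquad S_af(z)=f(z+a),\\
W=\int(1-S_a)\,\nu(da),\qquad H=A+W .
\end{gather*}
We also use
\[
r=\frac{z-1}{z+1},\qquad f^\circ(r)=(z+1)f(z),\qquad
[f]=\lim_{z\to+\infty}zf(z),\qquad\theta=\frac a{a+2}.
\]
In the variable $r$ one has $(Af)^\circ=(1+2r\partial_r)f^\circ$ and
\begin{equation}\label{Sr}
(S_af)^\circ(r)=\frac{1-\theta}{1-\theta r}\,f^\circ(r_a),\qquad
r_a=\frac{\theta+(1-2\theta)r}{1-\theta r}.
\end{equation}
For $0\le r\le1$ we have $\max(r,\theta)\le r_a\le1$ and
$0<\partial_rr_a\le1$.

Let $\cH$ be the Hardy space of the half-plane $\Re z>0$. It consists of
the Laplace transforms of functions in $L^2(0,\infty)$, and its
reproducing kernel is $1/(z+\bar z')$. If $f^\circ=\sum f_jr^j$, then
$\|f\|_\cH^2=\frac12\sum|f_j|^2$. So $A$ is self-adjoint with
eigenvalues $2n+1$. For $f$ in its domain, $f^\circ$ is continuous on
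the closed disc and bounded by $C\|Af\|_\cH$. Under the Laplace
transform $S_a$ is multiplication by $e^{-al}$, so $0\le W\le\eps$.
Hence $H$ has an orthonormal basis of real eigenfunctions $e_n$, with
eigenvalues
\[
\lambda_n\in[2n+1,\,2n+1+\eps].
\]
The eigenvalue equation shows that $e_n^\circ\in C^1[0,1]$.

Let $Z_x$ be the logarithmic derivative of the solution of the
homogeneous Eq.~(\ref{eq}) that decays at $-\infty$. It obeys $Z'=1-Z^2$
between spines and jumps by $a_i$ at $x_i$. It is a stationary Markov
process on $[1,\infty)$ with generator $z-H$. Call its law $p$. For
$x>0$,
\[
c(x)=\frac{\exp(-\int_0^xZ_y\,dy)}{Z_x+Z_x^+},
\]
where $Z^+_x$ is the corresponding variable built from the spines to the
right of $x$. It is independent of the rest and has law $p$. Put
$\Phi(z)=\int p(dz')/(z+z')$. The Feynman--Kac formula gives
$g(x)=\langle p,e^{-xH}\Phi\rangle$, and
$\langle p,f\rangle=(f,\Phi)_\cH$. Therefore
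\begin{equation}\label{gexp}
g(x)=\sum_{n\ge0}\alpha_n^2e^{-\lambda_n|x|},\qquad
\alpha_n=\langle p,e_n\rangle ,
\end{equation}
which is Eq.~(\ref{series}).

From now on $\eps$ is small, and $C$ denotes constants that do not
depend on $\nu$. The unit vectors $f_n=\sqrt2\,r^n/(z+1)$ satisfy
\[
\|(H-2n-1-\eps)f_n\|_\cH\le\int\|S_af_n\|_\cH\,\nu(da)\to0 ,
\]
by dominated convergence on the imaginary axis, where $|r(z+a)|<1$. So
$\lambda_n-2n-1\to\eps$, which is Eq.~(\ref{rho}). It remains to show
that infinitely many rates are present in $g$.

\medskip\noindent\emph{The weights.}
Stationarity means that $\langle p,(z-H)f\rangle=0$ whenever $f$ is a
$C^1$ function of $r\in[0,1]$. The choice $f=r$ gives
\begin{equation}\label{pr}
\langle p,r\rangle=\iint\frac{a\,\nu(da)\,p(dz)}{(z+1)(z+1+a)}\le\frac\eps2 .
\end{equation}
Define a measure $\chi$ on $(1,\infty)$ by
\begin{equation}\label{chi}
\langle\chi,f\rangle=\iint a\,f(z+a)\,\nu(da)\,p(dz),
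\qquad\text{so that}\qquad\Big\langle\chi,\frac1{z-1}\Big\rangle\le\eps .
\end{equation}
Since
$(z-H)\big((z+\lambda_n)e_n\big)=(1-\lambda_n^2)e_n+\int aS_ae_n\,\nu(da)$,
we get
\begin{equation}\label{weights}
(\lambda_n^2-1)\,\alpha_n=\langle\chi,e_n\rangle .
\end{equation}

Perturbation theory gives, with a suitable choice of signs,
$\|e_n-f_n\|_\cH\le C\eps$ for $n=0,1$. The eigenvalue equation gives
the same bound for $A(e_n-f_n)$. Hence $e_n^\circ=\sqrt2\,r^n+O(\eps)$
on the closed disc, for $n=0,1$. By the Schwarz lemma,
$r\le e_1^\circ(r)-e_1^\circ(0)\le2r$ on $[0,1]$. At $r=0$ the
eigenvalue equation reads
\[
(\lambda_1-1)e_1^\circ(0)=\int\big(e_1^\circ(0)-(1-\theta)e_1^\circ(\theta)\big)\,d\nu ,
\]
so $|e_1^\circ(0)|\le C\int\theta\,d\nu$. We have
$\theta(1-r)\le a/(z+a+1)\le\theta$ and $r_a\ge\theta$. With
Eq.~(\ref{pr}) and the Cauchy--Schwarz inequality, this yields
\begin{equation}\label{pos}
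\langle\chi,e_1\rangle\ge\Big(1-\frac\eps2\Big)\int\theta^2d\nu
-C\Big(\int\theta\,d\nu\Big)^2\ge(1-C\eps)\int\theta^2d\nu>0 .
\end{equation}

\medskip\noindent\emph{Interpolation of the eigenfunctions.}
On $L^2(\R)$ the expression $A$ generates the unitary group
\[
\pi_xf(z)=\frac{f(\zeta_x(z))}{\cosh x-z\sinh x},\qquad
\zeta_x(z)=\frac{z\cosh x-\sinh x}{\cosh x-z\sinh x}.
\]
For $|z|>1$ the substitution
\begin{equation}\label{strip}
\hat f(y)=f(\coth y)/\sinh y,\qquad zf(z)=\hat f(y)\cosh y ,
\end{equation}
turns $\pi_x$ into the translation $y\mapsto y-x$. Let
$T(z)=\operatorname{arcoth}z$ for $z>1$ and $T(z)=\infty$ for $z\le1$.
For $\Re\lambda>0$ define
\begin{gather*}
\cR f(z)=\int_0^{T(z)}e^{-\lambda x}\pi_xf(z)\,dx,\qquad
v^0(z)=\frac{e^{-\lambda T(z)}}{\sqrt{z^2-1}}\,1_{z>1},\\
\{f,\bar f\}=\int_\R f(-z)\bar f(z)\,dz .
\end{gather*}
Here $\bar f$ is just a second function, and the form is bilinear.
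Suppose that $f\in L^2(\R)$ is locally absolutely continuous away from
$\pm1$ and that $(\lambda-A)f=\bar f\in L^2(\R)$. Integration along the
flow $\zeta_x$ gives
\begin{equation}\label{char}
f=[f]\,v^0+\cR\bar f,\qquad\lim_{z\to-\infty}zf(z)=-\{v^0,\bar f\}.
\end{equation}
The first identity also holds on $(1,\infty)$ alone.

Fix $\sigma\in[5/2,3]$. Let $\cA$ be the Banach algebra of the functions
$\int_{[0,\infty)}e^{-\lambda x}\mu(dx)$, with the norm
$\int e^{-\sigma x}|\mu|(dx)$, written $\|\cdot\|$. Its elements are
bounded by their norm on $\Re\lambda\ge\sigma$ and analytic in the
interior. It contains $1/\lambda$. An $\cA$-valued function of $z$ means
a kernel $\mu(z,dx)$ measurable in $z$. We use the norms
\[
\Big(\int_\R\|f(z)\|^2dz\Big)^{1/2},\qquad\sup_{z>1}(z+1)\|f(z)\|,\qquad
\sup_{z>1}(z-1)\|f(z)\| .
\]
In each of them $W$ has norm at most $2\eps$ and $\cR$ has norm at most
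$1$. For $\cR$ this follows from unitarity and from
$\pi_x(z\pm1)^{-1}=e^{\pm x}(z\pm1)^{-1}$. Also
$\|v^0(z)\|=r^{(\sigma-1)/2}/(z+1)$ for $z>1$. So
\[
v=(1-\cR W)^{-1}v^0
\]
is bounded by $C$ in all three norms. It solves $Hv=\lambda v$ with
$[v]=1$. The two functions
\begin{equation}\label{Jtau}
J(\lambda)=\langle\chi,v\rangle,\qquad
\tau(\lambda)=\lim_{z\to-\infty}zv(z)=-\{v^0,Wv\}
\end{equation}
belong to $\cA$, and $\|J\|+\|\tau\|\le C\eps$.

For $n\ge1$, Eq.~(\ref{char}) shows that
$e_n=[e_n]\,v|_{\lambda=\lambda_n}$ on $(1,\infty)$. In particular
$[e_n]\ne0$, and Eq.~(\ref{weights}) becomes
\begin{equation}\label{Jn}
(\lambda_n^2-1)\,\alpha_n=[e_n]\,J(\lambda_n),\qquad n\ge1 .
\end{equation}
By Eq.~(\ref{pos}), $\alpha_1\ne0$ and $J(\lambda_1)>0$. Take
$\sigma=5/2$. The real zeros of a nonzero bounded analytic function on
$\Re\lambda>5/2$ satisfy the Blaschke condition
$\sum(\lambda-5/2)/(1+\lambda^2)<\infty$ \cite{Koo}. Since
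$\sum1/\lambda_n=\infty$, infinitely many $\alpha_n$ are nonzero.

Finally, $g$ determines the measure $\sum\alpha_n^2\delta_{\lambda_n}$.
The index of a rate is read off from the interval in which it lies.
Given two combs with the same $P$, we choose $s$ so large that both have
$\eps\le\eps_0$, and Eq.~(\ref{rho}) shows that their densities agree.
This proves Theorem~\ref{T1}.

\section{Inverse problem II: Statistics of spines}

We now assume the \emph{neck condition}: there are nonrandom constants
$K$ and $s_0$ such that, almost surely,
\begin{equation}\label{neck}
\psi(s)\le K\sqrt s\qquad\text{for all }s\ge s_0 .
\end{equation}
It restricts only the entrance of a spine. If the cross-section is at
most $Q_0$ over an initial length $L_0$, then
$\psi(s)\le Q_0\sqrt s\coth(L_0\sqrt s)$, whatever lies beyond. It holds
for the examples (\ref{examples}) when $Q$ is bounded above and $R$ is
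bounded away from zero.

\begin{theorem}\label{T2}
Two Poisson combs that satisfy the neck condition have the same mean
profile if and only if they have the same density and, for every $s>0$,
the same probability distribution of $\psi(s)$.
\end{theorem}

The idea comes from Eq.~(\ref{weights}). To leading order in $\eps$ it
gives
$\alpha_n\approx\sqrt2\int\theta^{n+1}d\nu/(4n(n+1))$ for $n\ge1$. So
the weights resemble the moments of the reflection coefficient $\theta$
of a spine. This is not a proof, because the moment problem is severely
ill-posed and small corrections cannot be neglected. We therefore pass
from the sequence $\alpha_n$ to the function $J$, which is the Laplace
transform of a measure that can be estimated directly. The obstacle is
the unknown factor $[e_n]$ in Eq.~(\ref{Jn}), and the next identity
removes it. Subscripts $1,2$ on $\nu,p,\chi,W,v,J,\tau,m,\Phi$ refer to
the two combs.

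\begin{lemma}\label{L1}
If $\nu_1$ and $\nu_2$ have sufficiently small mass and give the same
function $g$, then for $\Re\lambda\ge5/2$
\begin{equation}\label{inv}
J_1=J_2\,\sqrt{\frac{1-\tau_1}{1-\tau_2}}\, .
\end{equation}
\end{lemma}

Now let $\nu_1,\nu_2$ be carried by $(0,K]$ and have the same mass
$\eps$. Put $\nu_{12}=\nu_1-\nu_2$ and
\[
N(a)=\int(a'-a)_+\,\nu_{12}(da'),\qquad D=|N(0)|+\int_0^K|N(a)|\,da .
\]
Taylor's formula gives, for $\varphi\in C^2[0,K]$,
\begin{equation}\label{taylor}
\int\varphi\,d\nu_{12}=\varphi'(0)N(0)+\int_0^K\varphi''(a)N(a)\,da .
\end{equation}

\begin{lemma}\label{L2}
For every $K$ there are $\eps_K,c_K>0$ with the following property. If
$\eps\le\eps_K$ and $\nu_1,\nu_2$ give the same function $g$, then
\begin{equation}\label{small}
D\le\eps^{\,c_K/\eps}.
\end{equation}
\end{lemma}

The lemmas are proved in Appendices A and B. The bound (\ref{small}) is
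not zero, but it decays faster than any exponential in
$\kappa=\rho/\eps$, and this is enough.

\begin{proof}[Proof of Theorem \ref{T2}]
The function $g(\cdot,s)$ depends only on $\rho$ and on the law of
$\psi(s)$, which gives one direction. Conversely, suppose that the
profiles agree. By Theorem~\ref{T1} the densities agree. Fix $l>0$ and
let
\[
\Psi(\kappa)=\E\,e^{-l\psi^{(1)}(\kappa^2)/\kappa}
-\E\,e^{-l\psi^{(2)}(\kappa^2)/\kappa},
\]
where $\psi^{(1)},\psi^{(2)}$ are the uptakes of the two combs. For
$\Re\kappa>0$, both $\kappa$ and $1/(\kappa+\omega/\kappa)$ have
positive real part. By Eq.~(\ref{cbf}), $\Psi$ is then analytic and
bounded by $2$ in this half-plane. For large real $\kappa$ the neck
condition lets us apply Lemma~\ref{L2}, and
\[
|\Psi(\kappa)|=\eps^{-1}\Big|\int e^{-la}\,d\nu_{12}\Big|
\le(l+l^2)\,\frac\kappa\rho\Big(\frac\rho\kappa\Big)^{c_K\kappa/\rho}.
\]
So for every $j>0$ the function $e^{j(\kappa-1)}\Psi(\kappa)$ is bounded
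on the real half-line $\kappa\ge1$, and is bounded by $2$ on
$\Re\kappa=1$. The Phragm\'en--Lindel\"of principle, applied in the two
quadrants and then in the half-plane, bounds it by $2$ on
$\Re\kappa\ge1$. Letting $j\to\infty$ gives $\Psi\equiv0$. As $l$ is
arbitrary, $\psi^{(1)}(s)$ and $\psi^{(2)}(s)$ have the same law for
every $s>0$.
\end{proof}

\begin{corollary}\label{C1}
Let two Poisson combs have the same mean profile. Then their densities
agree, and the following holds.
\begin{enumerate}
\item[(i)] If both have head-and-neck spines as in
Eq.~(\ref{examples}), with $R$ bounded away from zero, the joint laws of
$(R,V)$ agree.
\item[(ii)] If both have fingers as in Eq.~(\ref{examples}), with $Q$
bounded above, the joint laws of $(Q,L)$ agree.
\item[(iii)] If both satisfy the neck condition and the first has at
most countably many different uptake functions, the second has the same
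uptake functions in the same proportions.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The quantity $\E e^{-l/\psi(s)}=\E e^{-lR-(l/s)/V}$ is the joint
Laplace transform of $(R,1/V)$.

(ii) Let $\mu_n(dL)=\E[Q^n;dL]$ for $n\ge1$. We know
$\int\tanh^n(\kappa L)\,\mu_n(dL)$ for all $\kappa$. The limit
$\kappa\to0$ gives the mass at $L=\infty$. The derivative in
$\log\kappa$ is the convolution, in the variable $\log L$, of the rest
of $\mu_n$ with an exponentially decaying positive function. The Fourier
transform of that function has only isolated zeros, so $\mu_n$ is
determined. As $Q$ is positive and bounded, these moments determine the
joint law.

(iii) For each $s$, $\psi^{(2)}(s)$ is almost surely the value at $s$ of
one of the countably many functions. By Fubini's theorem, $\psi^{(2)}$
almost surely agrees with one of them on a set of positive measure, and
hence everywhere by analyticity. The proportions are read off at any $s$
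where all the values differ.
\end{proof}

\section{Discussion}

For a Poisson comb, the relation between transport and spine density
sought in \cite{MI} is not carried by the long-time exponent. In this
model, a density-dependent exponent can only be an effective one, fitted
over a finite window of times. The relation is carried by the shape of
the profile. A mean-field equation gives a single exponential $g(x,s)$.
The disorder adds the higher exponentials of Eq.~(\ref{series}), whose
rates count the spines and whose weights record their statistics. For
example, the power-law waiting times in \cite{MI} are obtained by
postulating an exponential law for the product of head volume and neck
resistance. By Corollary~\ref{C1}(i), when the resistances are bounded
away from zero, the law of this product is fixed by the mean profile.

The results have definite limits. They concern exact disorder averages,
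and we have proved no stability under noise. The higher weights are
expected to be small, so recovery from experimental data may be hard.
Theorem~\ref{T2} gives the law of $\psi(s)$ at each $s$, and says that
the mean profile holds nothing further. Passing to the joint law of the
geometric parameters needs some structure, as in Corollary~\ref{C1}.
Fractional fingers with $\gamma<1$ attached directly to the backbone
violate the neck condition, and for them we have only
Theorem~\ref{T1}. They are covered by Theorem~\ref{T2} when they lie
behind necks whose resistance is bounded away from zero. Finally, we
have used the Poisson property throughout. Whether the mean profile
determines a fractal arrangement of spines, as in the second model of
\cite{MI}, remains open.

\section*{Appendix A. Derivation of Eq. (\ref{inv})}

Here $\sigma=5/2$. We solve one inhomogeneous equation in three
different half-planes and compare the solutions. This follows the use of
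Stokes multipliers for ordinary differential equations \cite{Sib}.

Let
\[
b(z)=\frac1{z-1}\log\frac{z+1}2,\qquad
b^\circ(r)=\sum_{j\ge0}\frac{r^j}{j+1}.
\]
This function is analytic off $(-\infty,-1]$ and satisfies $Ab=1-b$. It
belongs to $\cH$ and to the Hardy spaces $\cH_\pm\subset L^2(\R)$ of the
upper and lower half-planes. Put $b_\lambda=(1+\lambda-W)b$. If
$(H-\lambda)u=b_\lambda$, then $(H-\lambda)(b+u)=1$.

\medskip\noindent\emph{The right half-plane.}
Let $u=(H-\lambda)^{-1}b_\lambda$ in $\cH$, and $m(\lambda)=[u]$. The
series for $b^\circ$ gives
\[
(b_{\lambda_n},e_n)_\cH=(b,(1+A)e_n)_\cH=[e_n].
\]
So $m$ is meromorphic, with principal parts
$[e_n]^2/(\lambda_n-\lambda)$. On $\Re\lambda\ge5/2$, outside the discs
$|\lambda-2n-1|<1/4$, we have $\|u\|_\cH\le C|\lambda|$ and
$|m|\le C\|Au\|_\cH\le C|\lambda|^2$.

\medskip\noindent\emph{The upper and lower half-planes.}
Both $\pi_x$ and $S_a$ preserve $\cH_\pm$. On these spaces $A$ is
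skew-adjoint and $W$ has norm at most $2\eps$. So
$u_\pm=(H-\lambda)^{-1}b_\lambda\in\cH_\pm$ exists for
$\Re\lambda\ge5/2$, with norm at most $C|\lambda|$. The substitution
(\ref{strip}) maps $\cH_\pm$ onto the Hardy space of a strip, and $A$
onto $-\partial_y$. Hence $\hat u_\pm$ is continuous on the closed strip
and bounded by $C|\lambda|^2$. Consequently $zu_\pm(z)$ has a limit
$m_\pm(\lambda)$ as $z\to\infty$ in the closed half-plane. This limit is
analytic in $\lambda$, and $|m_\pm|\le C|\lambda|^2$.

On the real line, the difference of the boundary values of $b+u_+$ and
$b+u_-$ is
\[
d=u_+-u_-+\frac{2\pi i}{z-1}\,1_{z<-1}.
\]
It lies in $L^2(\R)$ and solves $(\lambda-A)d=Wd$ away from $\pm1$, with
$[d]=m_+-m_-$. By Eq.~(\ref{char}), $d=(m_+-m_-)v$. Letting
$z\to-\infty$ gives $m_+-m_-+2\pi i=(m_+-m_-)\tau$, that is,
\begin{equation}\label{jump}
m_+-m_-=-\frac{2\pi i}{1-\tau}.
\end{equation}

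\medskip\noindent\emph{Comparison.}
We claim that, for a constant $c_0>0$,
\begin{equation}\label{close}
|m(\lambda)-m_\pm(\lambda)|\le C|\lambda|e^{-c_0y}\qquad
\text{for }\lambda=\tfrac52\mp iy,\quad y\ge0 .
\end{equation}
Take the upper sign; the other follows by complex conjugation. On the
ray $\Gamma=\{\Im z=1,\ \Re z\ge2\}$ put
\[
\Xi(z)=\sqrt{z^2-1}\;e^{\lambda T(z)}\,(u-u_+)(z),\qquad
T(z)=\frac12\log\frac{z+1}{z-1}.
\]
This function is bounded and tends to $m-m_+$ at infinity. Since
$(H-\lambda)(u-u_+)=0$ on $\Gamma$,
\[
(z^2-1)\,\Xi'(z)=-\eps\,\Xi(z)+\int\sqrt{\frac{z^2-1}{(z+a)^2-1}}\;
e^{\lambda(T(z)-T(z+a))}\,\Xi(z+a)\,\nu(da).
\]
Along $\Gamma$ we have $\Im T'=\Im(z^2)/|z^2-1|^2>0$, so $\Im T$ is
negative and increasing. The exponential in the integral is therefore
bounded uniformly in $y\ge0$, and
$|\Xi'|\le C\eps|z|^{-2}\sup_\Gamma|\Xi|$. For small $\eps$ this gives
\[
\sup_\Gamma|\Xi|\le2|\Xi(2+i)|\le C|\lambda|\,e^{y\Im T(2+i)},
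\]
which proves Eq.~(\ref{close}).

\medskip\noindent\emph{Conclusion.}
By Eq.~(\ref{Jn}), the principal parts of $mJ^2$ in $\Re\lambda>5/2$ are
$(\lambda_n^2-1)^2\alpha_n^2/(\lambda_n-\lambda)$. They are determined
by $g$. So $\Omega=m_1J_1^2-m_2J_2^2$ has no poles there. The maximum
principle in the excluded discs gives $|\Omega|\le C|\lambda|^2$. Put
$\Omega_\pm=m_{1,\pm}J_1^2-m_{2,\pm}J_2^2$. Then
$(\Omega-\Omega_\pm)/\lambda^2$ is bounded and analytic in the
half-plane and continuous up to its boundary. By Eq.~(\ref{close}) it
decays exponentially along half of the boundary. But a nonzero function
$f$ with these properties of boundedness and analyticity satisfies
$\int\log|f(5/2+iy)|\,dy/(1+y^2)>-\infty$ \cite{Koo}. Hence
$\Omega_+=\Omega=\Omega_-$, and Eq.~(\ref{jump}) gives
\[
\frac{J_1^2}{1-\tau_1}=\frac{J_2^2}{1-\tau_2}.
\]
This is Eq.~(\ref{inv}) up to a global sign, with the branch of the root
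that is close to $1$. Both combs have $\alpha_1\ne0$, so they share the
eigenvalue $\lambda_1$. Both $J_1$ and $J_2$ are positive there, which
fixes the sign. \qed

\section*{Appendix B. Derivation of Eq. (\ref{small})}

Constants may now depend on $K$. The symbols $H,\lambda_n,e_n$ refer to
the first comb. We put $p_{12}=p_1-p_2$, $\chi_{12}=\chi_1-\chi_2$ and
\[
\Delta(\lambda)=\langle\chi_{12},v_1\rangle\in\cA .
\]
We write $\|f\|_{C^2}$ for the $C^2$ norm on $[1,\infty)$ in the
variable $z$. Since $a\le K$, Eq.~(\ref{Sr}) shows that
$f^\circ\mapsto(Wf)^\circ$ has norm at most $C\eps$ on $C^1[r,1]$, for
every $r\in[0,1)$. We shall use the identity
\begin{equation}\label{split}
\langle\chi_{12},f\rangle=\int a\langle p_2,S_af\rangle\,\nu_{12}(da)
+\int a\langle p_{12},S_af\rangle\,\nu_1(da).
\end{equation}
The aim is to show that
\begin{equation}\label{goal}
D\le C\eps\,h^{-C\eps}(D+h)\qquad\text{for all }0<h<1 .
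\end{equation}

\medskip\noindent\emph{Step 1: The stationary laws and the lowest mode.}
Let $Z_x(z)$ be the process of the first comb started at $z\ge1$. Then
$\partial_zZ_x=\exp(-2\int_0^xZ_y\,dy)\le e^{-2x}$. Differentiating once
more gives $|\partial_z^2Z_x|\le e^{-2x}$. So the first two derivatives
of $G_x(z)=\E f(Z_x(z))$ are bounded by $2e^{-2x}\|f\|_{C^2}$. By
Duhamel's formula and the stationarity of $p_2$,
\[
\langle p_{12},f\rangle=\int_0^\infty\langle p_2,(W_2-W_1)G_x\rangle\,dx .
\]
With Eq.~(\ref{taylor}) this gives
\begin{equation}\label{p12}
|\langle p_{12},f\rangle|\le CD\|f\|_{C^2}.
\end{equation}

The values $g(0)=\langle p_j,\Phi_j\rangle$ agree, so
$\langle p_{12},\Phi_1+\Phi_2\rangle=0$. By Eq.~(\ref{pr}),
$\|\Phi_j-(z+1)^{-1}\|_{C^2}\le C\eps$. Hence
\[
\langle p_{12},r\rangle=-2\langle p_{12},(z+1)^{-1}\rangle=O(\eps D).
\]
Subtract the two versions of Eq.~(\ref{pr}). The term containing
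$\nu_1p_{12}$ is $O(\eps D)$ by Eq.~(\ref{p12}). In the term containing
$\nu_{12}p_2$, replacing $p_2$ by $\delta_1$ costs $O(\eps D)$, by
Eqs.~(\ref{pr}) and (\ref{taylor}). We obtain
$\int\theta\,d\nu_{12}=O(\eps D)$. The same estimates in
Eq.~(\ref{split}) give
\[
\langle\chi_{12},(z+1)^{-1}\rangle=\int\theta\,d\nu_{12}+O(\eps D),
\qquad|\langle\chi_{12},f\rangle|\le CD\|f\|_{C^2}.
\]
Since $\|e_0-f_0\|_{C^2}\le C\|e_0-f_0\|_\cH\le C\eps$, we conclude that
\begin{equation}\label{low}
|\langle\chi_{12},e_0\rangle|\le C\eps D .
\end{equation}

\medskip\noindent\emph{Step 2: From $\Delta$ to $\chi_{12}$.}
Write $\Delta=\int e^{-\lambda x}\Theta(dx)$. Let $f^\circ$ be a
polynomial. Then $f$ and $Hf$ lie in the domain of $H$. Expand
$f=\sum\beta_ne_n$ and put
\[
F(x)=\sum_{n\ge1}\beta_n[e_n]\,e^{-\lambda_nx}.
\]
The expansion converges in the graph norm and $\lambda_n\ge\sigma$ for
$n\ge1$. So the series for $e^{\sigma x}F(x)$ converges uniformly. As
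$\langle\chi_{12},e_n\rangle=[e_n]\Delta(\lambda_n)$ for $n\ge1$,
\begin{equation}\label{invert}
\langle\chi_{12},f\rangle=\beta_0\langle\chi_{12},e_0\rangle+\int F\,d\Theta .
\end{equation}
Now $F(y)=\int_y^\infty(x-y)F''(x)\,dx$, and $\lambda^{-2}\Delta$ is the
Laplace transform of $x\mapsto\int(x-y)_+\Theta(dy)$. Therefore
\begin{equation}\label{pair}
\Big|\int F\,d\Theta\Big|\le\|\lambda^{-2}\Delta\|\,\sup_{x>0}e^{\sigma x}|F''(x)| .
\end{equation}

To bound $F''$, put
$Y(x,r)=e^{\lambda_0x}(e^{-xH}Hf)^\circ(r)/e_0^\circ(r)$. It is $C^1$ in
$r\in[0,1]$, since the Dyson series for $e^{-xH}$ converges in that
space. It satisfies
\[
\partial_xY+2r\partial_rY=\int\frac{e_0(z+a)}{e_0(z)}
\big(Y(x,r_a)-Y(x,r)\big)\,\nu_1(da).
\]
The function $e_0^\circ$ is bounded in $C^1[0,1]$ and bounded away from
zero. So the right side and its $r$-derivative are at most
$C\eps\sup_r|\partial_rY|$. The characteristics contract at the rate
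$2$, and Gronwall's inequality gives
\[
\sup_r\big(|\partial_rY|+|\partial_xY|\big)
\le Ce^{-(2-C_0\eps)x}\,\|(Hf)^\circ\|_{C^1[0,1]},
\]
where $C_0$ depends only on $K$. Moreover $Y(x,1)\to\lambda_0\beta_0$ as
$x\to\infty$, and
\[
-F'(x)=[e_0]\,e^{-\lambda_0x}\big(Y(x,1)-\lambda_0\beta_0\big).
\]
We now fix
\[
\sigma=3-C_0\eps .
\]
Then $|\beta_0|$ and $e^{\sigma x}|F''(x)|$ are at most
$C\|(Hf)^\circ\|_{C^1[0,1]}$, which is at most
$C(\|f^\circ\|_{C^1[0,1]}+\sup|r\partial_r^2f^\circ|)$. Combine
Eqs.~(\ref{low})--(\ref{pair}) and approximate by polynomials in
$C^2[0,1]$. For every smooth $f$ on $[1,\infty)$ that vanishes for
$z\ge K+2$, we get
\begin{equation}\label{step2}
|\langle\chi_{12},f\rangle|\le C\big(\eps D+\|\lambda^{-2}\Delta\|\big)
\sup_{z\ge1}\big(|f|+|f'|+(z-1)|f''|\big).
\end{equation}

\medskip\noindent\emph{Step 3: The difference $\tau_1-\tau_2$.}
Let $X$ be the space of $\cA$-valued functions on $\R$ for which
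$\|f(z)\|$ and $\|\lambda^{-1}f'(z)\|$ are square integrable.
Derivatives are weak derivatives at fixed $\lambda$. The operator $W$
has norm at most $2\eps$ on $X$. Also $v^0$ is bounded in $X$, because
$\|\lambda^{-1}(v^0)'\|\le C(z-1)^{-1/4}$ near $z=1$.

We claim that $\cR$ is bounded on $X$. Let $f\in X$. The equation
$(z^2-1)(\cR f)'=(\lambda-z)\cR f-f$ gives the required bound on
$|z|\ge3/2$. Let $\xi$ be a smooth cutoff equal to $1$ on $[-3/2,3/2]$
and supported in $[-2,2]$. By Eq.~(\ref{char}), $\xi\cR f=\cR\bar f$
with
\[
\bar f=\xi f-(z^2-1)\xi'\,\cR f .
\]
This function is supported in $[-2,2]$, and
$\|\bar f\|_X\le C\|f\|_X$. We have
\[
(\pi_x\bar f)'=\pi_x\big((\cosh x+z\sinh x)^2\bar f'
+\sinh x\,(\cosh x+z\sinh x)\bar f\big).
\]
The function $\pi_x\bar f$ vanishes near $z=\coth x$, so the restriction
$x<T(z)$ creates no jump. The integrand of $\cR\bar f$ therefore has
$X$-norm at most $Ce^{(2-\sigma)x}\|f\|_X$. Since $\sigma\ge5/2$, the
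claim follows. Consequently $\|v_j\|_X\le C$.

The operators $S_a$ and $\cR$ are symmetric for the form
$\{\cdot,\cdot\}$. For $\cR$ this follows from the change of variable
$z\mapsto-\zeta_x(z)$, which is an involution of the set
$\cosh x>z\sinh x$ and inverts $\cosh x-z\sinh x$. Using
$v_j=v^0+\cR W_jv_j$ in Eq.~(\ref{Jtau}), we find
\[
\tau_1-\tau_2=-\{v_2,(W_1-W_2)v_1\}=\int(v_2*v_1)(a)\,\nu_{12}(da).
\]
The first two derivatives of the convolution are $v_2*v_1'$ and
$v_2'*v_1'$. Equation~(\ref{taylor}) and the Cauchy--Schwarz inequality
give $\|\lambda^{-2}(\tau_1-\tau_2)\|\le CD$. The root $B$ in
Eq.~(\ref{inv}) belongs to $\cA$, with $\|B-1\|\le C\eps$. We have
\[
J_1-J_2=(B-1)J_2=\frac{(\tau_2-\tau_1)J_2}{(1-\tau_2)(B+1)},
\]
and hence
\begin{equation}\label{step3}
\|\lambda^{-2}(J_1-J_2)\|\le C\eps D .
\end{equation}

\medskip\noindent\emph{Step 4: The difference $v_1-v_2$ on $z>1$.}
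Write $v=v_1$ and $W=W_1$. Differentiate the equation
$2r\partial_rv^\circ=(\lambda-1)v^\circ-(Wv)^\circ$ and integrate from
$r=1$. This gives
\[
\partial_rv^\circ(r)=\frac{\lambda-1}2\,r^{(\lambda-3)/2}
+\int_r^1\Big(\frac r{r'}\Big)^{(\lambda-3)/2}
\big(\partial_r(Wv)^\circ\big)(r')\,\frac{dr'}{2r'} .
\]
The function
$M(r)=1+\sup_{r'\ge r}\|\lambda^{-1}\partial_rv^\circ(r')\|$ is finite
for $r>0$, by the undifferentiated equation. It satisfies
\[
M(r)\le Cr^{-C_0\eps/2}+C\eps\int_r^1(r'/r)^{C_0\eps/2}M(r')\,\frac{dr'}{r'} .
\]
By Gronwall's inequality $M(r)\le Cr^{-C\eps}$. The equations
\[
(z^2-1)v'=(\lambda-z-W)v,\qquad(z^2-1)v''=(\lambda-3z-W)v'-v
\]
now give, for $z>1$ and $0<a\le K$,
\[
(z-1)\|\lambda^{-2}v'(z)\|\le C,\qquad
(z-1)\|\lambda^{-2}v''(z+a)\|\le Ca^{-C\eps}.
\]
We have $v_1-v_2=(1-\cR W_2)^{-1}\cR(W_1-W_2)v_1$. Apply
Eq.~(\ref{taylor}) to $(W_1-W_2)v_1$, and estimate in the norm
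$\sup(z-1)\|f(z)\|$. With Eq.~(\ref{chi}) we obtain
\[
\|\lambda^{-2}\langle\chi_2,v_1-v_2\rangle\|
\le C\eps\Big(|N(0)|+\int_0^Ka^{-C\eps}|N(a)|\,da\Big)
\le C\eps\,h^{-C\eps}(D+h).
\]
In the last inequality we split the integral at $a=h$ and used
$|N|\le K\eps$. Since $\Delta=J_1-J_2-\langle\chi_2,v_1-v_2\rangle$,
Eq.~(\ref{step3}) yields
\begin{equation}\label{step4}
\|\lambda^{-2}\Delta\|\le C\eps\,h^{-C\eps}(D+h).
\end{equation}

\medskip\noindent\emph{Step 5: From $\chi_{12}$ to $\nu_{12}$.}
It remains to undo the convolution with $p_2$ in Eq.~(\ref{split}). We
write a solution of a Riccati equation as a Laplace transform, in the
manner of \cite{Sim}. By the contraction principle in
$L^1\cap L^\infty(0,\infty)$, the equation
\[
(y+2)\,\eta(y)+(\eta*\eta)(y)=\nu_2((y,\infty))
\]
has a solution with $|\eta|\le\eps$ and $\int|\eta|\le K\eps$. We claim
that
\begin{equation}\label{levy}
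\langle p_2,e^{-lz}\rangle=\exp\Big(-l-\int_0^\infty(1-e^{-ly})\,\eta(y)\frac{dy}y\Big).
\end{equation}
Both sides equal $1$ at $l=0$ and vanish at infinity. Both solve
\[
\phi''=\Big(1+\frac1l\int(1-e^{-la})\,\nu_2(da)\Big)\phi ,
\]
the left side by stationarity and the right side by the choice of
$\eta$. The maximum principle gives Eq.~(\ref{levy}).

Let $\mu$ be the convolution exponential of
$\int_h^\infty(\delta_0-\delta_y)\,\eta(y)\,dy/y$. It is a signed
measure on $[0,\infty)$ with total variation at most $Ch^{-2\eps}$. Let
$\mu'$ be its convolution with the law of $z-1$ under $p_2$. By
Eq.~(\ref{levy}), the Laplace transform of $\mu'$ is
$\exp(-\int_0^h(1-e^{-ly})\,\eta(y)\,dy/y)$. So $\mu'$ has total mass
$1$. Differentiation in $l$ gives $y\mu'=\mu'*(\eta1_{(0,h)})$, and
therefore
\begin{equation}\label{mup}
\int y\,|\mu'|(dy)\le C\eps\,h^{1-2\eps}.
\end{equation}

By Eq.~(\ref{taylor}), $D$ is the supremum of $\int\varphi\,d\nu_{12}$
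over smooth $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$,
$|\varphi'(0)|\le1$ and $|\varphi''|\le1$. Given such a $\varphi$, let
$q(a)$ be $\varphi(a)/a$ multiplied by a fixed smooth cutoff that equals
$1$ on $[0,K]$ and vanishes beyond $K+1$. Then $q$ is smooth and
$|q|+|q'|+a|q''|\le C$. Put
\[
f(z)=\int q(z-1+y)\,\mu(dy).
\]
This function is smooth, vanishes for $z\ge K+2$, and satisfies
$|f|+|f'|+(z-1)|f''|\le Ch^{-2\eps}$. In particular
$a\|S_af\|_{C^2}\le Ch^{-2\eps}$ for $a\le K$. By Eq.~(\ref{mup}),
\[
\langle p_2,S_af\rangle=\int q(a+y)\,\mu'(dy)=q(a)+O(\eps h^{1-2\eps}).
\]
Insert this in Eq.~(\ref{split}) and use Eq.~(\ref{p12}) for the last
term there. We get
\[
\Big|\int\varphi\,d\nu_{12}\Big|\le|\langle\chi_{12},f\rangle|
+C\eps\,h^{-2\eps}(D+h).
\]
Equations~(\ref{step2}) and (\ref{step4}) now give Eq.~(\ref{goal}).

Finally, with $C$ the constant in Eq.~(\ref{goal}), choose
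$h=\eps^{1/(2C\eps)}$. Then $D\le C\sqrt\eps\,(D+h)$. For small $\eps$
this implies $D\le h$, which is Eq.~(\ref{small}). \qed

\end{document}
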